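# The Power Mean Laplacian on Sampled Multilayer Graphs: A Sharp Recovery Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power mean Laplacian $L_p$ combines the layers of a multilayer graph through a matrix power mean. Mercado, Gautier, Tudisco and Hein characterized when it recovers the clusters of the *expected* stochastic block model. Their criterion favors $p\to-\infty$, where one informative layer suffices. We prove the corresponding characterization for *sampled* graphs, down to the connectivity threshold, with the power and the diagonal shift free to vary with the graph size. It contains a new term, which we determine with its sharp constant and which reverses the conclusion. For a fixed shift, recovery stops at an explicit $|p|$ logarithmic in the degree, and $L_{-\infty}$ fails even when all layers are informative. We extend the analysis to general block models and show that a rank-one correction of each layer restores recovery from a single informative layer.

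## 1 Introduction

A multilayer graph records several types of relations among the same nodes, and clustering it requires a rule for combining the layers. Rules with statistical guarantees include convex combinations [4], joint matrix factorizations [13] and sums of squared adjacency matrices [8].

This paper concerns the power mean Laplacian of Mercado, Gautier, Tudisco and Hein [10]. Their main theorem gives a necessary and sufficient condition for recovery in the stochastic block model (SBM) after every adjacency matrix is replaced by its expectation. The condition weakens as $p$ decreases, and at $p=-\infty$ it becomes an OR rule: one assortative layer is enough. The same condition appears in semi-supervised learning [12].

The closest result for sampled graphs is due to Mercado, Tudisco and Hein [11]. They prove concentration bounds for the signed version of $L_p$ and note that these carry over to multilayer graphs. This gives consistency for fixed parameters when the degree $d$ grows faster than $\log n$. It gives no converse and does not reach the limit in $p$ behind the OR rule.

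In Section 3.1 we find the criterion for sampled graphs. It agrees with that of [10] for fixed parameters, but it shows that both the OR rule and the monotonicity in $p$ are false after sampling. Optimizing over all powers and shifts, we find that the OR rule $\max_t\rho_t>0$ must be replaced by $\frac1T\sum_t d^{\rho_t}>1$, where $\rho_t$ measures the assortativity of layer $t$.

Section 3.2 treats unequal clusters and noncommuting layers, and answers negatively a question of [10] on the variance of the embedding. Section 4 gives a modified operator for which one informative layer does suffice.

Our main theorem covers all negative powers, and positive powers of order $o((1+\epsilon)\sqrt d)$, where $\epsilon$ is the shift. We do not characterize recovery for larger positive powers.

## 2 Spectral clustering with power means of Laplacians

Let $W^{(1)},\dots,W^{(T)}$ be symmetric adjacency matrices on $n$ nodes, with degree matrices $D^{(t)}$. Put
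$$N_t=(D^{(t)})^{-1/2}W^{(t)}(D^{(t)})^{-1/2},\qquad L^{(t)}_{\rm sym}=I-N_t .$$
The unit vector $u_t$ in the direction of $(D^{(t)})^{1/2}\mathbf 1$ satisfies $N_tu_t=u_t$.

### 2.1 The power mean Laplacian

**Definition 1** ([2, 10]). The matrix power mean is $M_p(A_1,\dots,A_T)=(\frac1T\sum_tA_t^p)^{1/p}$. The power mean Laplacian is
$$L_p=M_p\big(L^{(1)}_{\rm sym}+\epsilon I,\dots,L^{(T)}_{\rm sym}+\epsilon I\big),$$
where $\epsilon\ge0$, and $\epsilon>0$ if $p\le0$.

The cases $p=0$ and $p=\pm\infty$ are defined as limits; the latter exist by Kato's theorem [7]. We write $m_p$ for the scalar power mean.

### 2.2 The spectral embedding

The algorithm of [10] runs $k$-means on eigenvectors for the $k$ smallest eigenvalues of $L_p$. Let $\hat\Pi$ be the orthogonal projection onto their span. For real $p$ define
$$\tau=1+\epsilon,\qquad \gamma=\frac{|p|}{\tau},\qquad f(x)=\Big(1-\frac x\tau\Big)^p,\qquad \phi(x)=\int_0^x\Big(1-\frac y\tau\Big)^{p-1}dy .$$
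The function $\phi$ is increasing, $\phi(0)=0$, and $f=1-(p/\tau)\phi$. Put $S=\sum_t\phi(N_t)$ and $F=\sum_tf(N_t)$. Definition 1 is equivalent to $\phi(\tau I-L_p)=S/T$, which gives the following.

**Lemma 1.** *The eigenvectors for the $k$ smallest eigenvalues of $L_p$ are those for the $k$ largest eigenvalues of $S$. They also belong to the $k$ largest eigenvalues of $F$ if $p<0$, and to the $k$ smallest if $p>0$.*

## 3 Sampled stochastic block models on multilayer graphs

Fix $k,T\ge2$ and let $n\to\infty$. The nodes are partitioned into clusters $\mathcal C_1,\dots,\mathcal C_k$. The entries $W^{(t)}_{ij}$, $i\le j$, $t\le T$, are independent Bernoulli variables. Their means $\mathcal W^{(t)}_{ij}$ depend only on $t$ and on the clusters of $i$ and $j$. The matrices $\mathcal D^{(t)}$ and $\mathcal N_t$ are built from $\mathcal W^{(t)}$ as $D^{(t)}$ and $N_t$ are built from $W^{(t)}$.

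We assume throughout that, for a constant $\kappa>1$ and some $d=d_n$,
$$|\mathcal C_a|\ge\frac n\kappa,\qquad \frac d{\kappa n}\le\mathcal W^{(t)}_{ij}\le\min\Big\{\frac{\kappa d}n,\,1-\frac1\kappa\Big\},\qquad \mathcal D^{(t)}_{ii}\ge\Big(1+\frac1\kappa\Big)\log n. \tag{1}$$
The parameters $p$ and $\epsilon$ may depend on $n$.

Let $\mathcal Z$ be the span of the cluster indicators, let $e=\mathbf 1/\sqrt n$, and let $\mathcal Z_0=\mathcal Z\cap e^\perp$ be the informative part of $\mathcal Z$. The projections onto $\mathcal Z$ and $\mathcal Z_0$ are $\Pi$ and $\Pi_0$.

**Definition 2.** $L_p$ *recovers the clusters* if $\|\hat\Pi-\Pi\|\to0$ in probability. If eigenvalues are tied, we take the worst choice of $\hat\Pi$.

This is the sampled form of the requirement $\hat\Pi=\Pi$ used in [10]. It implies that $k$-means misclassifies $o(n)$ nodes [9]. The proofs of all results below are in the Appendix.

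### 3.1 Case 1: A sharp criterion when the layers share one planted partition

Let the clusters have equal size. In layer $t$, edges have probability $p^{(t)}_{\rm in}$ within clusters and $p^{(t)}_{\rm out}$ between them. Put
$$\rho_t=\frac{p^{(t)}_{\rm in}-p^{(t)}_{\rm out}}{p^{(t)}_{\rm in}+(k-1)p^{(t)}_{\rm out}},\qquad \rho_*=\max_t\rho_t,\qquad s=\sum_t\phi(\rho_t).$$
The $\rho_t$ may have either sign and may depend on $n$. Theorem 1 of [10] states that the clusters are recovered in expectation if and only if $m_p(\tau-\rho_1,\dots,\tau-\rho_T)<1+\epsilon$. For real $p$ this says $s>0$.

After sampling, $s$ has to compete with the fluctuations of the degrees. Let
$$\sigma_t^2=\frac{\operatorname{Var}D^{(t)}_{11}}{4\,(\mathbb E D^{(t)}_{11})^2},$$
and let $\nu_1\ge\dots\ge\nu_{T-1}$ be the eigenvalues of $\operatorname{diag}(\sigma_1^2,\dots,\sigma_T^2)$ compressed to $\mathbf 1^\perp\subset\mathbb R^T$. All of them have order $1/d$. If every layer has expected degree $d=o(n)$, then $\nu_j\sim1/(4d)$. Set
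$$b_j=\phi(1)\,\nu_j .$$

**Theorem 1.** *Let $p=p_n\in\mathbb R$ and $\epsilon=\epsilon_n$ be any sequences with $\max\{p,0\}=o(\tau\sqrt d)$.*

1. *If $\sqrt d\,s\to\infty$ and $\liminf s/b_1>1$, then $L_p$ recovers the clusters.*
2. *If $L_p$ recovers the clusters, then $\sqrt d\,s\to\infty$ and $\liminf s/b_1\ge1$.*
3. *If $\sqrt d\,s\to\infty$ and $\limsup s/b_j<1$, then $\|\hat\Pi\Pi_0\|_F^2\le\max\{k-1-j,0\}+o_P(1)$.*

*For $p=-\infty$ and any shift, the following holds.*

4. *With probability tending to one, the smallest eigenvalue of $L_{-\infty}$ is $\epsilon$, and its eigenspace is the $T$-dimensional span of $u_1,\dots,u_T$. Moreover $\|\hat\Pi\Pi_0\|_F^2\le\max\{k-T,0\}+o_P(1)$, so $L_{-\infty}$ does not recover the clusters.*

Recovery requires $\|\hat\Pi\Pi_0\|_F^2\to k-1$. By part 3, each $b_j$ that overtakes $s$ therefore removes one informative dimension. For $T\ge k$, the embedding by $L_{-\infty}$ is asymptotically orthogonal to every informative vector.

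With $\theta=\nu_1/T$, the inequality $s>b_1$ reads
$$m_p(\tau-\rho_1,\dots,\tau-\rho_T)<\big[(1-\theta)(1+\epsilon)^p+\theta\,\epsilon^p\big]^{1/p}.$$
Thus the threshold $1+\epsilon$ of [10] becomes a weighted power mean of $1+\epsilon$ and $\epsilon$.

The new term comes from the vectors $u_t$. They coincide in expectation, but in a sample they differ by order $d^{-1/2}$. Their differences span $T-1$ uninformative directions, which enter $L_p^p$ with weight of order $\epsilon^p/d$.

If $p$, $\epsilon$ and the $\rho_t$ are fixed, then $b_1\to0$, and Theorem 1 says that recovery holds if and only if $s>0$. The first corollary shows how far $p$ can be decreased.

**Corollary 1.** *Let the $\rho_t$ be fixed, let $\rho_*>0$ be attained by $m$ layers, and let $p=p_n\to-\infty$.*

1. *For fixed $\epsilon$, put*
$$p_c=\frac{\log(m/\nu_1)}{\log\big(1+(1-\rho_*)/\epsilon\big)}.$$
*Then $L_p$ recovers the clusters if $\limsup(|p|-p_c)<0$, and does not if $\liminf(|p|-p_c)>0$.*
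2. *For the shift $\epsilon=\log(1+|p|)$ used in [10], the transition occurs at $|p|=(1+o(1))\log d\,\log\log d/(1-\rho_*)$.*
3. *For $\epsilon=|p|/\log d$, $L_p$ recovers the clusters however fast $p\to-\infty$.*

A larger shift thus repairs the OR rule for signals of constant strength. For weaker signals no choice of parameters does.

**Corollary 2.** *Let $\Lambda=\frac1T\sum_td^{\rho_t}$.*

1. *If $\liminf\Lambda>1$, then $L_p$ recovers the clusters for $\epsilon=\log d$ and $p=-\epsilon\log(d/\log d)$.*
2. *If $\limsup\Lambda<1$, then no choice of $p\in[-\infty,\infty]$ and $\epsilon$ recovers the clusters, even if it depends on the observed graphs.*

For example, take $T=2$, $\rho_1=a/\log d$ and $\rho_2=-2\rho_1$ with $a>0$. The first layer alone suffices for recovery. Yet the whole family $L_p$ fails when $a<\log\frac{1+\sqrt5}2$, and some member succeeds when $a$ exceeds this value.

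### 3.2 Case 2: General block models and layers with partial information

Now let $|\mathcal C_a|=\pi_an$, and let $\mathcal W^{(t)}_{ij}=\Theta^{(t)}_{ab}d/n$ for $i\in\mathcal C_a$, $j\in\mathcal C_b$. The proportions $\pi_a$ and the symmetric, entrywise positive matrices $\Theta^{(t)}$ are fixed and arbitrary.

In the basis of normalized indicators, $\mathcal N_t|_{\mathcal Z}$ is a fixed $k\times k$ matrix. Choose an orthonormal eigenbasis for each layer and pool the $Tk$ eigenpairs into one list $(\mu_j,x_j)$, keeping repetitions. Define
$$\alpha=\max\{\mu:(x_j)_{\mu_j\ge\mu}\text{ spans }\mathcal Z\},\qquad \beta=\max\{\mu:(x_j)_{\mu_j\ge\mu}\text{ is linearly dependent}\}.$$
Scanning ordered eigenvectors for linear independence is familiar from deterministic limit theorems of Kato type [6, 7].

In expectation, $S$ becomes $\mathcal S=\sum_j\phi(\mu_j)x_jx_j^\top$, and recovery means that $\mathcal S$ is positive definite on $\mathcal Z$. This is impossible if $\alpha\le0$. If $\alpha>0$, it holds for all sufficiently negative $p$, because $\phi(\alpha)\to\infty$ while $\phi\ge-1$. For sampled graphs $\beta$ matters as well.

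**Theorem 2.** *Let $\alpha>0$, and let $p\in[-\infty,0)$ satisfy $|p|/\tau\to\infty$.*

1. *If $\beta<\alpha$, then $L_p$ recovers the clusters.*
2. *If $\beta>\alpha$, put $R=\big(\frac{\tau-\alpha}{\tau-\beta}\big)^{|p|}$. Then $L_p$ recovers the clusters if $R=o(d)$, and only if $R=O(d)$.*
3. *If $\beta=\alpha$, then $L_p$ recovers the clusters provided $|p|=O(\tau\sqrt d)$.*

*In particular, for $\alpha\ne\beta$, $L_{-\infty}$ recovers the clusters if and only if $\beta<\alpha$.*

So the breakdown is caused by redundancy among the leading eigenvectors of the layers. In Case 1 we have $\alpha=\rho_*$ and $\beta=1$.

The second model of [10] lies on the other side. It has $k=T=3$ and equal clusters. In layer $t$, edges have probability $p_{\rm in}$ within $\mathcal C_t$ and within its complement, and $p_{\rm out}=rp_{\rm in}$ otherwise, where $0<r<1$. The eigenvalues of each layer on $\mathcal Z$ are
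$$1,\qquad \lambda=\frac{2(1-r^2)}{(1+2r)(2+r)},\qquad 0 .$$
The three leading eigenvectors are proportional to the permutations of $(\sqrt{1+2r},\sqrt{2+r},\sqrt{2+r})$, and these are linearly independent. Hence $\alpha=1>\beta=\lambda$, and $L_{-\infty}$ recovers the clusters from samples.

For this model, [10] asks whether smaller $p$ gives smaller variance around the expected behavior. Measured by the error of the embedding, the answer is no in general.

**Proposition 1.** *In this model let $p_{\rm in}=3d/n$ with $\log n\le d=o(n)$, and fix $r$, $\epsilon>0$ and $p\in\mathbb R$. Then $d\,\|\hat\Pi-\Pi\|_F^2$ converges in probability to the number $V_r(p)$ given in (8). As $r\to1$,*
$$V_r(1)\sim\frac9{(1-r)^2},\qquad \lim_{p\to-\infty}V_r(p)\sim\frac{36}{(1-r)^2}.$$

## 4 Removing the spurious eigenvectors by deflation

We return to Case 1, where the obstruction comes from the known vectors $u_t$. Let $B_t=N_t-u_tu_t^\top$ be the normalized modularity matrix [3] of layer $t$, and define
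$$\tilde L_p=M_p(\tau I-B_1,\dots,\tau I-B_T).$$
Each Laplacian changes by a rank-one term, which adds $O(n)$ operations to a matrix-vector product. We embed the nodes with the eigenvectors for the $k-1$ smallest eigenvalues of $\tilde L_p$. Recovery now means $\|\hat\Pi-\Pi_0\|\to0$ in probability.

**Theorem 3.**

1. *If $|p|=o(\tau\sqrt d)$, then $\tilde L_p$ recovers the clusters if and only if $\sqrt d\,s\to\infty$.*
2. *If $p<0$, $|p|\asymp\tau\sqrt d$ and $\sqrt d\,\rho_*\to\infty$, then $\|\hat\Pi-\Pi_0\|=O(1/(\sqrt d\,\rho_*))$ with probability tending to one, whatever the other $\rho_t$ are.*

One layer with $\rho_t\gg d^{-1/2}$ is therefore enough for $\tilde L_p$, whereas every $L_p$ can fail at $\rho_t\asymp1/\log d$. The order $d^{-1/2}$ is optimal. When the other layers are pure noise, any method needs $d\rho_*^2\to\infty$ to misclassify $o(n)$ nodes [14].

## Appendix A. Proofs for the sampled stochastic block model

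Section A.1 contains the only probabilistic step, which involves neither $p$ nor $\epsilon$. Section A.2 proves Theorem 1 and its corollaries, Section A.3 proves Theorem 2 and Proposition 1, and Section A.4 proves Theorem 3.

We write $\delta=d^{-1/2}$ and $E_t=N_t-\mathcal N_t$, and $\lambda_i(A)$ for the $i$th largest eigenvalue of $A$. The constants $c,C>0$ may change from line to line and do not depend on $n$, $p$ or $\epsilon$. Besides Weyl's inequality and the Davis–Kahan theorem, we use four elementary facts.

**(F1)** For $-1\le x\le y\le1$ we have $|\log f(y)-\log f(x)|=|p|\int_x^y\frac{dz}{\tau-z}$. This is at least $\gamma(y-x)/2$, at least $\gamma(y-x)$ if $x\ge0$, and at most $\gamma(y-x)/c$ if $y\le1-c$.

**(F2)** Let $A\succeq0$, let $\hat Q$ project onto $m$ leading eigenvectors of $A$, and let $Q$ be any orthogonal projection. Since $A\succeq\lambda_m(A)\hat Q$,
$$\lambda_m(A)\,\|(I-Q)\hat Q\|^2\le\|(I-Q)A(I-Q)\| .$$
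For two projections of equal rank, $\|(I-Q)\hat Q\|=\|Q-\hat Q\|$.

**(F3)** If $A$ is symmetric and $\hat Q$ is a spectral projection of $A$ for eigenvalues of modulus at least $a>0$, then $\|(I-Q)\hat Q\|\le\|(I-Q)A\|/a$.

**(F4)** For fixed graphs and shift, every limit point of $\hat\Pi$ as $p\to\pm\infty$ is a valid choice of $\hat\Pi$ for $L_{\pm\infty}$. So if $L_{\pm\infty}$ recovers the clusters, then so does $L_{p_n}$ whenever $p_n\to\pm\infty$ fast enough.

### A.1 Fluctuations of the layers

Note that $\mathcal N_t=\Pi\mathcal N_t\Pi$, and that unit vectors in $\mathcal Z$ have entries $O(n^{-1/2})$. For $x\in\mathcal Z$ define, omitting the layer index on the right,
$$\Gamma_t(x)=\sum_{i,j}\frac{\mathcal W_{ij}(1-\mathcal W_{ij})}{\mathcal D_{ii}}\Big(\frac{x_j}{\sqrt{\mathcal D_{jj}}}-\frac{(\mathcal Nx)_i}{2\sqrt{\mathcal D_{ii}}}\Big)^2 .$$

**Lemma 2.** *For unit $x\in\mathcal Z$ we have $c\delta^2\le\Gamma_t(x)\le C\delta^2$. There are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ on which no node is isolated and, uniformly over unit $x,x'\in\mathcal Z$ and $t\ne t'$:*

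- *(a) $\|E_t\|\le C\delta$;*
- *(b) $\|\Pi E_t\Pi\|=o(\delta)$;*
- *(c) $\|E_tx\|^2=\Gamma_t(x)+o(\delta^2)$ and $\langle E_tx,E_{t'}x'\rangle=o(\delta^2)$.*

Part (a) is known [5]. We derive it along the way from [9, Theorem 5.2], which states that a graph with independent edges and $n\max\mathcal W_{ij}\le d'$, $d'\ge c\log n$, satisfies $\|W-\mathcal W\|\le C\sqrt{d'}$ with probability at least $1-1/n$. Loops change this norm by at most 1.

*Proof.* Let $g=\mathcal D^{-1/2}x$. Under the probability weights $(\mathcal W_{ij}/\mathcal D_{ii})_j$, the mean of $g_j$ is $\bar g_i=(\mathcal Nx)_i/\sqrt{\mathcal D_{ii}}$. The mean of $(g_j-\bar g_i/2)^2$ equals the mean of $g_j^2$ minus $\frac34\bar g_i^2$, so it lies between $1/4$ and $1$ times the mean of $g_j^2$. By (1), the latter has order $1/(nd)$. Summing over $i$ gives the bounds on $\Gamma_t$.

*Moment bounds.* Let $\xi$ and $\xi'$ be the centered adjacency matrices of two layers, possibly the same. Let $a_i=\sum_jc_{ij}\xi_{ij}$ and $a_i'=\sum_jc'_{ij}\xi'_{ij}$, with deterministic coefficients bounded by 1. For any set $J$ of nodes,
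$$\mathbb Ea_i^2\le Cd,\quad \mathbb Ea_i^4\le Cd^2,\quad \operatorname{Var}\sum_{i\in J}a_i\le Cnd,\quad \operatorname{Var}\sum_ia_ia_i'\le Cnd^2. \tag{2}$$
The first three bounds follow from independence. For the last, take $i\ne l$ and condition on $(\xi_{il},\xi'_{il})$. Then $a_ia_i'$ and $a_la_l'$ are independent, and each has conditional mean equal to a constant plus a bounded multiple of $\xi_{il}\xi_{il}'$. Their covariance is therefore $O(d/n)$, while each has variance $O(d^2)$.

*Part (a).* Chernoff's bound gives $\mathbb P(D_{ii}\le z\mathcal D_{ii})\le\exp(-\mathcal D_{ii}(1-z+z\log z))$. By (1) this is $o(1/n)$ for a small constant $z>0$. So we may assume $D_{ii}\ge z\mathcal D_{ii}$ for all $i$. Put
$$X=\mathcal D^{-1/2}\xi\mathcal D^{-1/2},\qquad \Delta=\mathcal D^{-1}D-I,\qquad Y=(I+\Delta)^{-1/2}.$$
Then $\|Y\|\le C$, $|Y_{ii}-1|\le C|\Delta_{ii}|$ and $|Y_{ii}-1+\Delta_{ii}/2|\le C\Delta_{ii}^2$. Since $N=Y(\mathcal N+X)Y$,
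$$E=X+(Y-I)\mathcal N+YX(Y-I)+(Y-I)X+Y\mathcal N(Y-I). \tag{3}$$
With probability tending to one, $\|X\|\le C\delta$ and, by (2), $\frac1n\sum_i\Delta_{ii}^2\le C\delta^2$. The second bound gives $\|(Y-I)\Pi\|\le C\delta$, and (a) follows.

*Parts (b) and (c).* Apply (3) to a fixed unit $x\in\mathcal Z$. The third term is $O(\delta^2)$. The fourth is $O_P(\delta^2)$, because (2) gives $\mathbb E\sum_i\Delta_{ii}^2(Xx)_i^2\le C\delta^4$.

Also by (2), $(Y-I)\Pi=-\frac12\Delta\Pi+O_P(\delta^2)$ and $\|\Pi\Delta\Pi\|=O_P((nd)^{-1/2})=O_P(\delta^2)$. So the fifth term is $O_P(\delta^2)$ too, and
$$Ex=\zeta+O_P(\delta^2),\qquad \zeta=Xx-\tfrac12\Delta\mathcal Nx,\qquad \zeta_i=\sum_j\frac{g_j-\bar g_i/2}{\sqrt{\mathcal D_{ii}}}\,\xi_{ij}.$$
The coefficients in $\zeta_i$ are $O(1/(d\sqrt n))$. By (2), $\|\Pi\zeta\|=O_P(\delta/\sqrt n)$, and the inner product of two such vectors is within $O_P(\delta^2/\sqrt n)$ of its mean. That mean is $\Gamma_t(x)$ for $\|\zeta\|^2$, and zero for vectors from different layers. Applying this to a basis of $\mathcal Z$ and using bilinearity gives (b) and (c). ∎

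From now on we fix an arbitrary sequence of realizations in $\Omega_n$ and argue deterministically, passing to subsequences when convenient. This suffices for both directions. Convergence along all such sequences implies convergence in probability, and convergence in probability implies convergence along one of them. In particular, $p$ and $\epsilon$ may depend on the realization.

The next lemma is the usual first-order expansion of an eigenvector; compare [1].

**Lemma 3.** *Let $\mu$ be an eigenvalue of $\mathcal N_t$ at distance at least $c$ from zero and from the rest of the spectrum, and let $x$ be a unit eigenvector for $\mu$. Let $Q$ be the spectral projection of $N_t$ for the eigenvalues within $C\delta$ of $\mu$. Then $Qx=x+\mu^{-1}E_tx+o(\delta)$.*

*Proof.* Let $y=x+\mu^{-1}E_tx$. By Lemma 2(a,b),
$$(N_t-\mu I)y=\mu^{-1}(\mathcal N_tE_tx+E_t^2x)=o(\delta),$$
so $Qy=y+o(\delta)$. By (F3), $\|Q(I-\Pi)\|=O(\delta)$. Together with Lemma 2(b), this gives $QE_tx=o(\delta)$. Hence $Qx=Qy+o(\delta)$. ∎

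### A.2 Layers sharing one planted partition

Here $\mathcal N_t=ee^\top+\rho_t\Pi_0$, and $\rho_t\le1-\kappa^{-2}$ by (1). So all eigenvalues of $N_t$ other than the simple eigenvalue 1 are at most $1-c$. We first derive the corollaries from Theorem 1.

*Proof of Corollary 1.* For each of the three shifts, $\gamma\to\infty$. By (F1),
$$\gamma s=\sum_tf(\rho_t)-T\sim mf(\rho_*),\qquad \gamma b_1\sim\nu_1f(1).$$
Thus $s\to\infty$ and
$$\frac s{b_1}\sim\frac m{\nu_1}\Big(1+\frac{1-\rho_*}\epsilon\Big)^{-|p|}.$$
Theorem 1 gives part 1. Recall that $\nu_1\asymp1/d$. In part 2, the logarithm of the last factor is $-(1+o(1))(1-\rho_*)|p|/\log|p|$, and comparison with $\log d$ gives the claim. In part 3 the last factor is at least $d^{-(1-\rho_*)}$, so $s/b_1\to\infty$. ∎

*Proof of Corollary 2.* For the parameters in part 1, $f(1)=(1+1/\epsilon)^{|p|}\le d/\log d$, so $\gamma b_1\to0$. Also $\log f(x)=(1+o(1))\,x\log d$ uniformly on $[-1,1]$. Along subsequences on which every $\rho_t\log d$ converges in $[-\infty,\infty]$, the quantities $\gamma s$ and $T(\Lambda-1)$ have the same limit. Hence $\liminf\gamma s>0$. As $\gamma\le\log d$, Theorem 1 gives recovery.

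For part 2, the hypothesis implies $\rho_*\le\bar\rho:=\log T/\log d$, and $\rho_t\le-c/\log d$ for some $t$. Suppose that $L_p$ recovers the clusters. By Theorem 1(4) and (F4), we may take $p$ finite.

Suppose first that $p>0$ and $\gamma\ge d^{1/4}$. Each layer has at most $k$ eigenvalues below $-C\delta$, so the $k$ smallest eigenvalues of $F$ are at most $Tf(-C\delta)$. For the layer $t$ above, let $Q$ be the spectral projection of $N_t$ near $\rho_t$. Then $\|Q-\Pi_0\|\to0$ and $F\succeq f(\rho_t+C\delta)Q$. By (F1),
$$\|Q\hat\Pi\|^2\le\frac{Tf(-C\delta)}{f(\rho_t+C\delta)}\le Te^{-c\gamma/\log d}\to0,$$
which contradicts recovery.

Otherwise Theorem 1 applies and gives $s\ge b_1/2>0$ for large $n$. If $p<0$, this yields
$$Cd\ge\frac{\phi(1)}{\phi(\bar\rho)}=\frac{f(1)-1}{f(\bar\rho)-1}\ge\frac{f(1)}{f(\bar\rho)}\ge e^{\gamma(1-\bar\rho)}.$$
So for either sign of $p$ we have $(1-p)/\tau\le g:=\log d+C$.

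Write $\log\phi'(x)=\frac{1-p}\tau\ell(x)$ with $\ell(x)=-\tau\log(1-x/\tau)$. For $x\le0$ we have $x\le\ell(x)\le0$, so $\phi'(x)\ge e^{gx}$. For $0\le x\le\bar\rho$ we have $0\le\ell(x)\le x/(1-\bar\rho)$, so $\phi'(x)\le(1+o(1))e^{gx}$. Integrating gives $g\phi(x)\le d^x-1+o(1)$ uniformly on $[-1,\bar\rho]$. Therefore $gs\le T(\Lambda-1)+o(1)<0$, a contradiction. ∎

For Theorem 1, put $U=(u_1,\dots,u_T)$ and let $P$ be the projection onto its range. Since $\phi(0)=0$,
$$S=\phi(1)UU^\top+S',\qquad S'=\sum_t\phi(B_t).$$
The next two lemmas describe the two terms.

**Lemma 4.** *We have $u_t=e+E_te+o(\delta)$. The nonzero eigenvalues of $UU^\top$ are $T+o(1)$, with unit eigenvector $v=e+o(1)$, and $(1+o(1))\nu_j$ for $j=1,\dots,T-1$. Moreover $\|\Pi_0P\|\to0$.*

*Proof.* Lemma 3 gives $\langle u_t,e\rangle u_t=e+E_te+o(\delta)$. Hence $\langle u_t,e\rangle=1-O(\delta^2)$, and the expansion follows. In particular $UU^\top=Tee^\top+o(1)$.

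A direct computation gives $\Gamma_t(e)=\sigma_t^2$. With $a=U^\top e=\mathbf 1+o(1)$, Lemma 2(b,c) yields
$$U^\top U=aa^\top+U^\top(I-ee^\top)U=aa^\top+\operatorname{diag}(\sigma_t^2)+o(\delta^2).$$
This is an $O(\delta^2)$ perturbation of $aa^\top$. Its $T-1$ small eigenvalues agree up to $O(\delta^4)$ with those of the perturbation compressed to $a^\perp$, so they equal $\nu_j+o(\delta^2)$.

Finally, $\|\Pi_0U\|=o(\delta)$ by Lemma 2(b), while the smallest singular value of $U$ is at least $c\delta$. Thus $\|\Pi_0P\|\to0$. ∎

**Lemma 5.** *Suppose $\gamma\delta\to0$. Then $\|S'-s\Pi_0\|\le C\delta+o(|s|)$. If in addition $s=O(\delta)$, then $\|(I-\Pi)S'x\|\ge c\delta$ for all unit $x\in\mathcal Z_0$ and large $n$.*

*Proof.* By Lemmas 2 and 4, $\|B_t-\rho_t\Pi_0\|\le C\delta$. Put $h_t=\phi(\rho_t)/\rho_t$, with $h_t=1$ if $\rho_t=0$, and $\psi_t(x)=\phi(x)-h_tx$. Then
$$\phi(B_t)-\phi(\rho_t)\Pi_0=h_t(B_t-\rho_t\Pi_0)+\psi_t(B_t).$$
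Let $\omega_t=\max\{1,\phi'(\rho_t)\}$. As $\phi'$ is monotone and $\phi'(0)=1$, we have $0<h_t\le\omega_t$. For $x\le1-c$,
$$|(\log\phi')'(x)|=\frac{|p-1|}{\tau-x}\le C(1+\gamma). \tag{4}$$
So $\phi'\le2\omega_t$ within distance $C\delta$ of $\{0,\rho_t\}$. This neighborhood contains the spectrum of $B_t$, and $\psi_t$ vanishes at $0$ and $\rho_t$. Hence $\|\psi_t(B_t)\|\le C\delta\omega_t$. Furthermore,
$$\phi'(\rho_t)\le Cf(\rho_t)\le C\sum_{t'}f(\rho_{t'})\le C(T+\gamma|s|).$$
Summing over $t$ gives $\|S'-s\Pi_0\|\le C\delta(1+\gamma|s|)$, which is the first claim.

Now let $s=O(\delta)$, so that $\omega_t\le C$. Choose $K\to\infty$ with $K(1+\gamma)\delta\to0$. We show that $(I-\Pi_0)\psi_t(B_t)\Pi_0=o(\delta)$.

- If $|\rho_t|\le K\delta$, then (4) gives $\phi'=1+o(1)$ on $[-2K\delta,2K\delta]$. So $h_t=1+o(1)$ and $\|\psi_t(B_t)\|=o(\delta)$.
- If $|\rho_t|>K\delta$, then by (F3) the spectral projection of $B_t$ near $\rho_t$ is within $C/K$ of $\Pi_0$. It commutes with $\psi_t(B_t)$, so the block in question has norm at most $C\delta/K$.

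For unit $x\in\mathcal Z_0$ we have $(I-\Pi)B_tx=E_tx+o(\delta)$. By Lemma 2(c),
$$\|(I-\Pi)S'x\|^2=\sum_th_t^2\,\Gamma_t(x)+o(\delta^2).$$
It remains to show that some $h_t\ge1-o(1)$. This holds if some $|\rho_t|\le K\delta$. Otherwise the $\rho_t$ take both signs, since a common sign would give $|s|\ge(1-o(1))K\delta$. Then some $h_t\ge1$ by monotonicity of $\phi'$. ∎

*Proof of Theorem 1.* After passing to a subsequence, either $p<0$ and $\gamma\ge d^{1/4}$, or $\gamma\delta\to0$.

**Very negative powers and part 4.** For every $p<0$,
$$f(1)UU^\top\preceq F\preceq f(1)UU^\top+Tf(1-c)I .$$
Hence $\lambda_T(F)\ge c\delta^2f(1)$ and $\lambda_{T+1}(F)\le Tf(1-c)$. By (F1) and (F2), the projection $\hat Q$ onto $T$ leading eigenvectors of $F$ satisfies
$$\|\hat Q-P\|^2\le Cd\,e^{-c\gamma}. \tag{5}$$
If $\gamma\ge d^{1/4}$, Lemma 4 shows that these eigenvectors are asymptotically orthogonal to $\mathcal Z_0$. Thus $\|\hat\Pi\Pi_0\|_F^2\le\max\{k-T,0\}+o(1)$, and recovery fails. Also $s/b_1\le Cd\,\phi(1-c)/\phi(1)\le Cd\,e^{-c\gamma}\to0$, so the hypothesis of part 1 fails. This proves parts 1–3 in this regime.

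The eigenvalues of $L_p$ are $\tau(\lambda_i(F)/T)^{1/p}$. Fix $n$ and let $p\to-\infty$. The $T$ smallest eigenvalues tend to $\epsilon$, the others have limits at least $\epsilon+c$, and $\hat Q\to P$ by (5). Together with Lemma 4, this proves part 4.

**Reduction when $\gamma\delta\to0$.** Let $\Pi_1$ be the projection onto $(I-P)\mathcal Z_0$. By Lemma 4, $\|\Pi_1-\Pi_0\|\to0$. Put $S_0=\phi(1)UU^\top+s\Pi_1$. By Lemma 5,
$$\eta:=\|S-S_0\|\le C\delta+o(|s|).$$
The two summands of $S_0$ have orthogonal ranges. Apart from zeros, $S_0$ therefore has the following eigenvalues:

- $(1+o(1))T\phi(1)$, with eigenvector $v$;
- $\hat b_j=(1+o(1))b_j$ for $j=1,\dots,T-1$;
- $s$, with multiplicity $k-1$.

Note that $T\phi(1)\ge s$.

**Part 1.** Here $\eta=o(s)$. The eigenvalues of $S_0$ on the range of $vv^\top+\Pi_1$ are at least $(1-o(1))s$, and the others are at most a fixed fraction of $s$. By the Davis–Kahan theorem, $\hat\Pi=vv^\top+\Pi_1+o(1)=\Pi+o(1)$.

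**Part 3.** Again $\eta=o(s)$. The $j+1$ largest eigenvalues of $S$ are at least $(1-o(1))b_j$, so they exceed $s$ by a fixed multiple of $s$. If $Sw=\lambda w$ is one of these eigenpairs and $\|w\|=1$, then
$$(\lambda I-s\Pi_1)(I-P)w=(I-P)(S-S_0)w .$$
Hence $\|(I-P)w\|\le\eta/(\lambda-s)\to0$, and so $\Pi_0w\to0$. The range of $\hat\Pi$ contains $\min\{k,j+1\}$ orthonormal vectors of this kind, which gives the bound.

**Part 2.** Suppose $\|\hat\Pi-\Pi\|\to0$. A unit vector $x$ in the range of $\Pi_1$ satisfies $\|(S-sI)x\|\le\eta$ and $\|\hat\Pi x\|\to1$. So $\lambda_k(S)\le s+2\eta$.

Let $y$ be a second unit eigenvector of $UU^\top$. It lies in the range of $P$ and is orthogonal to $v$, so $\Pi y\to0$ and $\|(I-\hat\Pi)y\|\to1$. As $\|(S-\hat b_1I)y\|\le\eta$, we get $\lambda_{k+1}(S)\ge\hat b_1-2\eta$. Therefore
$$0<\hat b_1\le s+C\delta+o(|s|). \tag{6}$$
If $s/\delta\to\infty$, then (6) gives $\liminf s/b_1\ge1$, as required.

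Otherwise $s/\delta$ is bounded above along a subsequence. There (6) gives $|s|=O(\delta)$ and $\hat b_1=O(\delta)$, and Lemma 5 gives $\|S'\|=O(\delta)$. Since $k\ge2$, the range of $\hat\Pi$ contains a unit vector $w\perp v$. Then $w=x+o(1)$ for a unit vector $x\in\mathcal Z_0$, and
$$\|\phi(1)UU^\top w\|\le\hat b_1\|Pw\|=o(\delta).$$
Hence $Sw=S'x+o(\delta)$. But $Sw$ lies in the range of $\hat\Pi$ and has norm $O(\delta)$, so $(I-\Pi)Sw=o(\delta)$. This contradicts the second claim of Lemma 5. ∎

### A.3 General block models

Let $t_j$ be the layer of the pair $(\mu_j,x_j)$. For $\mu_j>0$, let $y_j$ be the projection of $x_j$ given by Lemma 3, so that
$$y_j=x_j+\mu_j^{-1}E_{t_j}x_j+o(\delta).$$
The $y_j$ with a common layer and eigenvalue span the range of the corresponding spectral projection $Q$, and they satisfy $\sum y_jy_j^\top\preceq Q$.

Write $\mu^\pm=\mu\pm C\delta$ for $\mu<1$. Set $1^\pm=1$, since the eigenvalue 1 of each layer is simple and unchanged by sampling. For $p<0$ and each positive eigenvalue $\mu$ in the list,
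$$F\succeq f(\mu^-)\sum_{\mu_j\ge\mu}y_jy_j^\top. \tag{7}$$

*Proof of Theorem 2.* **Sufficiency.** Let $p$ be finite and put $\beta_0=\max\{\beta,0\}$. The $x_j$ with $\mu_j>\beta_0$ are linearly independent. Complete them to a basis of $\mathcal Z$, and then replace each of these $x_j$ by $y_j$. The projection $\Pi'$ onto the resulting $k$-dimensional space satisfies $\|\Pi'-\Pi\|\le C\delta$.

The range of $\Pi'$ contains every eigenvector of every $N_t$ with eigenvalue above $\beta_0^+$. By (F3), the eigenvectors near the remaining positive $\mu_j$ are within $C\delta$ of this range. All other eigenvalues are at most $C\delta$. Therefore
$$\|(I-\Pi')F(I-\Pi')\|\le C\delta^2f(\beta_0^+)+Tf(C\delta).$$
By (7) and the definition of $\alpha$, we have $\lambda_k(F)\ge cf(\alpha^-)$. Now (F1) and (F2) give
$$\|\hat\Pi-\Pi\|^2\le C\delta^2+C\delta^2\,\frac{f(\beta_0^+)}{f(\alpha^-)}+Ce^{-c\gamma}.$$
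In part 1 the ratio is at most 1, and in part 3 it is bounded by (F1). In part 2 we have $R=f(\beta)/f(\alpha)$, so $R=o(d)$ forces $\gamma=O(\log d)$, and the ratio is then $(1+o(1))R$. In each case the right side tends to zero.

For $p=-\infty$ in part 1, note that the Courant–Fischer theorem also gives $\lambda_{k+1}(F)\le Cf(\beta_0^+)$. Fix $n$ and let $p\to-\infty$. The $k$th smallest eigenvalue of $L_{-\infty}$ is at most $\tau-\alpha^-$, and the next is at least $\tau-\beta_0^+$. Because of this gap, the projections for finite $p$ converge to that of $L_{-\infty}$. The latter is thus within $C\delta$ of $\Pi$.

**Necessity in part 2.** Suppose $\|\hat\Pi-\Pi\|\to0$. By (F4) we may take $p$ finite. Consider a combination $y=\sum_{\mu_j>\alpha}a_jy_j$ with $\sum a_j^2=1$. The $x_j$ of a single layer are orthonormal, so Lemma 2 gives, uniformly in the coefficients,
$$\Pi y=\sum a_jx_j+o(\delta),\qquad c\delta\le\|(I-\Pi)y\|\le C\delta .$$

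By the definition of $\alpha$, some unit vector $\chi\in\mathcal Z$ is orthogonal to all $x_j$ with $\mu_j>\alpha$. The display shows that $|\langle\chi,y\rangle|=o(\|y\|)$ for all such $y$. So there is a unit vector $\chi'=\chi+o(1)$ orthogonal to all $y_j$ with $\mu_j>\alpha$. It satisfies $\chi'^\top F\chi'\le Tf(\alpha^+)$ and $\|\hat\Pi\chi'\|\to1$. Hence $\lambda_k(F)\le Cf(\alpha^+)$.

By the definition of $\beta$, we can choose coefficients supported on $\{j:\mu_j\ge\beta\}$ with $\sum a_jx_j=0$. The corresponding $y$ satisfies $\|y\|\asymp\delta$ and $\Pi y=o(\delta)$, so $\|(I-\hat\Pi)y\|\ge c\delta$. By (7) and the Cauchy–Schwarz inequality, $F\succeq f(\beta^-)yy^\top$. Hence $\lambda_{k+1}(F)\ge c\delta^2f(\beta^-)$.

Comparing the two eigenvalues gives $f(\beta^-)/f(\alpha^+)\le Cd$. By (F1) this implies first $\gamma=O(\log d)$, and then $R=O(d)$. ∎

*Proof of Proposition 1.* All $\mu_j$ are nonnegative and $\alpha=1$, so $\mathcal S$ is positive definite on $\mathcal Z$ for every real $p$. The function $h(x)=\phi(x)/x$ is a power series with radius of convergence at least $\tau>1$. Therefore $h(N_t)=h(\mathcal N_t)+O(\delta)$ and $S=\mathcal S+O(\delta)$. It follows that $\hat\Pi=\Pi+O(\delta)$, and that the pseudoinverses satisfy $(S\hat\Pi)^\dagger=\mathcal S^\dagger+O(\delta)$.

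Since $(I-\Pi)\phi(N_t)=(I-\Pi)E_th(N_t)$, we obtain
$$(I-\Pi)\hat\Pi=(I-\Pi)S(S\hat\Pi)^\dagger=\sum_t(I-\Pi)E_th(\mathcal N_t)\mathcal S^\dagger+O(\delta^2).$$
Identify $\mathcal Z$ with $\mathbb R^3$, let $e_1,e_2,e_3$ be an orthonormal basis, and put $\Gamma=\lim_nd\,\Gamma_1$. We have $\|\hat\Pi-\Pi\|_F^2=2\|(I-\Pi)\hat\Pi\|_F^2$. Lemma 2(b,c) and the symmetry of the three layers give the limit
$$V_r(p)=6\sum_{a=1}^3\Gamma\big(h(\mathcal N_1)\mathcal S^\dagger e_a\big). \tag{8}$$

Let $x$ be the leading unit eigenvector of $\mathcal N_1$, and let $\vartheta$ be its angle with $e$. The matrix $\mathcal S$ commutes with permutations of the clusters, so it is scalar on the span of $e$ and on $\mathcal Z_0$. Computing $e^\top\mathcal Se$ and the trace gives the two eigenvalues
$$s_0=3\big(\phi(1)\cos^2\vartheta+\phi(\lambda)\sin^2\vartheta\big),\qquad s_1=\tfrac32\big(\phi(1)\sin^2\vartheta+\phi(\lambda)\cos^2\vartheta\big).$$
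As $r\to1$, we have $\Gamma(y)\to\frac13\big(\|y\|^2-\frac34\langle y,e\rangle^2\big)$ and
$$\lambda\sim\tfrac49(1-r),\qquad \sin^2\vartheta=\frac{2(\sqrt{2+r}-\sqrt{1+2r})^2}{3(5+4r)}\sim\frac{(1-r)^2}{162}.$$
For $p=1$ we have $h\equiv1$, $s_0\to3$ and $s_1\sim\frac23(1-r)$. Hence $V_r(1)\sim4/s_1^2\sim9/(1-r)^2$.

For fixed $r$ and $p\to-\infty$, we have $h(\mathcal N_1)/\phi(1)\to xx^\top$ and $\phi(\lambda)/\phi(1)\to0$. Therefore
$$\lim_{p\to-\infty}V_r(p)=6\,\Gamma(x)\Big(\frac1{9\cos^2\vartheta}+\frac4{9\sin^2\vartheta}\Big).$$
As $r\to1$ we have $\Gamma(x)\to1/12$, so this is asymptotic to $36/(1-r)^2$. ∎

### A.4 The deflated operator

*Proof of Theorem 3.* As in Lemma 1, $\hat\Pi$ now projects onto $k-1$ leading eigenvectors of $S'$.

For part 1 we pass to a subsequence and apply Lemma 5.

- If $s/\delta\to\infty$, then $S'=s\Pi_0+o(s)$, and $\hat\Pi=\Pi_0+o(1)$.
- If $s/\delta\to-\infty$, then $S'=s\Pi_0+o(|s|)$, and the leading eigenvectors are asymptotically orthogonal to $\mathcal Z_0$.
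- If $s=O(\delta)$, then $\|S'\|=O(\delta)$. Since $(I-\hat\Pi)S'\hat\Pi=0$, recovery would give $(I-\Pi_0)S'\Pi_0=o(\delta)$, which contradicts Lemma 5.

For part 2 we have $\gamma\asymp1/\delta$, and constants may depend on those in this relation. The projection $\hat\Pi$ belongs to the $k-1$ leading eigenvectors of $F'=\sum_tf(B_t)$. By (F1), $f(\rho_*\pm C\delta)\asymp f(\rho_*)$. A layer attaining $\rho_*$ therefore gives $\lambda_{k-1}(F')\ge cf(\rho_*)$.

Let $Q_t$ be the spectral projection of $B_t$ for $[\rho_*/2,\infty)$. Then
$$f(B_t)\preceq f(\rho_*+C\delta)\,Q_t+f(\rho_*/2)\,I,$$
and (F3) gives $\|(I-\Pi_0)Q_t\|\le C\delta/\rho_*$. By (F1) and (F2),
$$\|\hat\Pi-\Pi_0\|^2\le C\frac{\delta^2}{\rho_*^2}+Ce^{-c\rho_*/\delta}\le\frac C{d\rho_*^2}.\qquad∎$$
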